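# The Period-Aware Asymptotic Gain Revisited: A Short Proof in the Linear Case and a Correction in the Nonlinear Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The period-aware asymptotic gain (PAG) of Ponomarev, Gröll, and Hagenmeyer bounds the mean and the oscillation of the output of a periodically forced system. Their paper states an exact formula for stable linear systems and a conservative one for nonlinear systems. We prove the linear theorem at full strength without any theory of geometric medians. The nonlinear theorem cannot be proved as stated, because it fails for $\dot x=-x+u^2$. We prove a corrected version by one monotone induction, under the original assumptions of nested absorbing sets, contraction, and quadratic remainders. If the set on which the remainders are bounded is convex, the correction is a single cross term whose coefficient cannot be lowered. Without convexity, our bound has one further term.

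## I. Introduction

The *asymptotic gain* of input-to-state stability theory [2] uses only the amplitude of the input. For inputs of a known period, Ponomarev, Gröll, and Hagenmeyer [1] refine it to the *period-aware asymptotic gain* (PAG), which treats the mean (*DC component*) and the oscillation about it (*AC component*) separately. Their Theorem 1 gives the exact PAG of a stable linear system. Their Theorem 2 builds on it to bound the PAG of a nonlinear system.

Several other works estimate periodic responses. The closest in the linear case is Karafyllis [3], who bounds the output by the $L^1$ norm of the periodic impulse response. Contractive systems are compared with linear ones in [4], frequency-dependent $L^2$ gains are computed in [5], and the mean of a nonlinear output is studied in [6]. We know of no other proof of the two theorems of [1], nor of an earlier correction.

Our aim is to simplify the proofs, but one of the statements has to change: **Theorem 2 of [1] is false as printed.** A DC offset moves the operating point and so changes the slope of the nonlinearity seen by the AC component. That effect is missing from [1, Lemma 1]. We establish the following.

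- The *linear theorem* holds as stated. Its exactness follows from the vanishing of a gradient at a smooth minimum.
- A *corrected nonlinear theorem* holds under the assumptions of [1], with a sharper form in the convex case. Its proof solves no quadratic equations and selects no roots.
- *Both rows* of the printed nonlinear formula fail on scalar examples, and no constant factor repairs its AC row.

From [1] we keep the upper estimate in the linear case, the expansion about the mean, and the treatment of the nonlinearity as an extra input. The other ideas are classical. The linear formula is an instance of the duality between convolution bounds and best $L^1$ approximation, which goes back to Nikolsky [7]. The smoothing we use comes from facility location [8], and monotone iteration from Kantorovitch [9]. No result of these papers is invoked in our proofs.

Sections II and III fix the setting. Section IV treats linear systems and Section V nonlinear ones. The counterexample is in Section VI.

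## II. Preliminaries

Vectors carry the Euclidean norm and matrices the induced norm. For pairs $r=(r_{\rm dc},r_{\rm ac})$ and $r'$ in $[0,\infty)^2$, regarded as columns:

- $r\preceq r'$ and $\min\{r,r'\}$ are understood entrywise;
- $\|r\|_1=r_{\rm dc}+r_{\rm ac}$;
- $r\oplus r'$ has the entries $\sqrt{r_i^2+(r_i')^2}$, $i\in\{{\rm dc},{\rm ac}\}$.

For a bounded measurable signal $z$ and $T>0$:

- $\langle z\rangle_T(t)=\frac1T\int_{t-T}^t z(\tau)\,d\tau$;
- $\rho_T(z)$ is the pair of essential upper limits of $\|\langle z\rangle_T(t)\|$ and $\|z(t)-\langle z\rangle_T(t)\|$ as $t\to\infty$;
- if $z$ is $T$-periodic, we put $z_{\rm dc}=\langle z\rangle_T$ and $z_{\rm ac}=z-z_{\rm dc}$, so that $\rho_T(z)=(\|z_{\rm dc}\|,\|z_{\rm ac}\|_\infty)$.

The map $\rho_T$ is subadditive and ignores summands that tend to zero. For $T$-periodic signals,

$$\rho_T(z)\preceq(\|z\|_\infty,\,2\|z\|_\infty),\qquad \rho_T\big((x,u)\big)\preceq\rho_T(x)\oplus\rho_T(u). \tag{1}$$

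Finally, the mean deviation of $h\in L^\infty([0,T],\mathbb R^m)$ from its geometric median is

$$D_{\rm med}h=\min_{\mu\in\mathbb R^m}\frac1T\int_0^T\|h(\tau)-\mu\|\,d\tau .$$

## III. Period-Aware Asymptotic Gain

### A. Definition

We work with the system of [1],

$$\dot x=Ax+Bu+Ff(x,u),\qquad y=Cx+g(x), \tag{2}$$

with state in $\mathbb R^n$, input in $\mathbb R^m$, output in $\mathbb R^p$, Hurwitz $A$, and smooth $f,g$. Initial states range over an open set $\mathcal X_0\ni0$. Given $u_{\max}\in(0,\infty]$, let:

- $\mathcal U$ be the set of inputs with $\|u\|_\infty<u_{\max}$;
- $\Delta=\{r\in[0,\infty)^2:\|r\|_1<u_{\max}\}$;
- $\mathcal U_T\subset\mathcal U$ be the set of $T$-periodic inputs with $\rho_T(u)\in\Delta$.

**Definition 1** ([1]). A $\preceq$-non-decreasing map $\gamma_T:\Delta\to[0,\infty)^2$ is a *PAG* of (2) if $\rho_T(y)\preceq\gamma_T(\rho_T(u))$ whenever $u\in\mathcal U_T$ and $x(0)\in\mathcal X_0$. The smallest PAG is called *exact*.

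In [1] the domain is written as $[0,u_{\max})^2$, but only arguments in $\Delta$ occur.

### B. Periodic Steady State

The nonlinear case uses two assumptions from [1].

**Assumption 1.** For $u\in\mathcal U$ and $x(0)\in\mathcal X_0$, the solution reaches a compact forward-invariant set $\mathcal S(\|u\|_\infty)$ in finite time.

As is implicit in [1], the sets $\mathcal S(\ell)$ are non-decreasing in $\ell$ and lie in a set $\mathcal S(u_{\max})$. They contain the origin whenever $f(0,0)=0$, because $x=0$ then solves (2) for $u=0$.

**Assumption 2.** There are $c_0\ge1$ and $\sigma>0$ such that any two solutions $\bar x,\tilde x$ in $\mathcal S(\|u\|_\infty)$ with a common input $u\in\mathcal U$ obey $\|\bar x(t)-\tilde x(t)\|\le c_0e^{-\sigma t}\|\bar x(0)-\tilde x(0)\|$ for $t\ge0$.

Let $u\in\mathcal U_T$ and $x(0)\in\mathcal X_0$. After a time shift by a multiple of $T$, the solution stays in $\mathcal S(\|u\|_\infty)$. Assumption 2, applied to $x(\cdot)$ and $x(\cdot+T)$, gives $\|x(t+T)-x(t)\|=O(e^{-\sigma t})$. Hence $x(\cdot+jT)$ converges uniformly as $j\to\infty$ to a $T$-periodic solution $\hat x$, and $x(t)-\hat x(t)\to0$. Writing $\hat y$ for the output along $\hat x$, we have

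$$\hat x(t)\in\mathcal S(\|\rho_T(u)\|_1),\qquad \rho_T(y)=\rho_T(\hat y). \tag{3}$$

## IV. Linear Case

### A. The Exact Gain

Let $f=0$ and $g=0$. Put

$$G(0)=-CA^{-1}B,\qquad H_T(\tau)=Ce^{A\tau}(I-e^{AT})^{-1}B,\qquad h_v=H_T^{\mathsf T}v .$$

**Theorem 1** ([1, Theorem 1]). *The exact PAG of the stable linear system is $r\mapsto\Gamma_Tr$, where $\Gamma_T=\operatorname{diag}(\gamma_{\rm dc},\gamma_{\rm ac})$ and*

$$\gamma_{\rm dc}=\|G(0)\|,\qquad \gamma_{\rm ac}=T\sup_{\|v\|=1}D_{\rm med}h_v .$$

*Proof.* As $A$ is Hurwitz, all solutions approach the $T$-periodic one. By variation of constants over one period, its output is $\hat y(t)=\int_0^TH_T(\tau)u(t-\tau)\,d\tau$. Since $\int_0^TH_T=G(0)$ and $u_{\rm ac}$ has zero mean, for every $\mu\in\mathbb R^m$

$$\hat y_{\rm dc}=G(0)u_{\rm dc},\qquad v\cdot\hat y_{\rm ac}(t)=\int_0^T(h_v(\tau)-\mu)\cdot u_{\rm ac}(t-\tau)\,d\tau. \tag{4}$$

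The Cauchy–Schwarz inequality now gives $\rho_T(\hat y)\preceq\Gamma_T\rho_T(u)$.

For exactness, fix a unit vector $v$ and $\varepsilon>0$. Put

$$\nu=\sqrt{\|h_v-\mu\|^2+\varepsilon^2},\qquad w=(h_v-\mu)/\nu,$$

where $\mu$ minimizes the smooth coercive function $\mu\mapsto\int_0^T\nu$. The gradient of this function is $-\int_0^Tw$, so $w$ has zero mean. Moreover,

$$\|w\|\le1,\qquad (h_v-\mu)\cdot w=\nu-\varepsilon^2/\nu\ge\|h_v-\mu\|-\varepsilon .$$

Extend $w$ periodically and take a unit vector $e$ with $\|G(0)e\|=\gamma_{\rm dc}$. For $r\in\Delta$, the input $u(t)=r_{\rm dc}e+r_{\rm ac}w(-t)$ has $\rho_T(u)\preceq r$. By (4) and the continuity of $\hat y$,

$$\|\hat y_{\rm dc}\|=\gamma_{\rm dc}r_{\rm dc},\qquad \|\hat y_{\rm ac}\|_\infty\ge v\cdot\hat y_{\rm ac}(0)\ge T(D_{\rm med}h_v-\varepsilon)\,r_{\rm ac}.$$

Every PAG, being monotone, dominates this pair at $r$. Let $\varepsilon\to0$ and take the supremum over $v$. ∎

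### B. Comparison of the Two Proofs

In [1], exactness rests on a quoted characterization of the geometric median: the unit vectors $(h-\operatorname{med}h)/\|h-\operatorname{med}h\|$ average to zero, with $0/0=0$. This does not hold for every bounded $h$. For the indicator of $[0,T/3]$, the median is $0$ and the average is $1/3$.

A complete proof along that route must therefore justify differentiating a nonsmooth functional. One can do so by showing, through analyticity, that $h_v$ is constant or meets its median only on a null set. The smoothing above removes the quoted characterization, the regularity argument, and the degenerate case.

## V. Nonlinear Case

### A. General System

Call a smooth map $\varphi$ *$M$-quadratic* on a set $K\ni0$ if $\varphi(0)=0$, $\varphi'(0)=0$, and

$$\|\varphi(z)-\varphi(\bar z)-\varphi'(\bar z)(z-\bar z)\|\le M\|z-\bar z\|^2\qquad(z,\bar z\in K). \tag{5}$$

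The third assumption of [1] then reads as follows.

**Assumption 3.** For some $M_f,M_g>0$, the map $f$ is $M_f$-quadratic on $\mathcal S(u_{\max})\times\{\|u\|\le u_{\max}\}$, and $g$ is $M_g$-quadratic on $\mathcal S(u_{\max})$.

Both nonlinearities are controlled by the non-decreasing map

$$q(r)=\begin{bmatrix}r_{\rm dc}^2+r_{\rm ac}^2\\[2pt] 2r_{\rm ac}^2+2r_{\rm dc}r_{\rm ac}+2\delta\,r_{\rm dc}^2\end{bmatrix},\qquad\delta\in\{0,1\}. \tag{6}$$

**Lemma 1.** *Let $\varphi$ be $M$-quadratic on $K$, and let $z$ be a bounded measurable $T$-periodic signal with values in $K$. Then*

$$\rho_T(\varphi(z))\preceq Mq(\rho_T(z))$$

*with $\delta=1$. If $K$ is convex, the same holds with $\delta=0$.*

*Proof.* Write $\rho_T(z)=(d,a)$. Taking $\bar z=0$ in (5) gives $\|\varphi(z)\|\le M\|z\|^2$. Since $z_{\rm ac}$ has zero mean,

$$\|\langle\varphi(z)\rangle_T\|\le M\langle\|z\|^2\rangle_T\le M(d^2+a^2).$$

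This is the DC row. Adding $\|\varphi(z)\|_\infty\le M(d+a)^2$ gives the AC row with $\delta=1$.

If $K$ is convex, then $z_{\rm dc}\in K$, and (5) gives

$$\varphi(z)=\varphi(z_{\rm dc})+\varphi'(z_{\rm dc})z_{\rm ac}+R,\qquad\|R\|_\infty\le Ma^2 .$$

The AC component is $\varphi'(z_{\rm dc})z_{\rm ac}+R_{\rm ac}$, and $\|R_{\rm ac}\|_\infty\le2Ma^2$. It remains to bound the first summand by $2Mda$.

Restrict $\varphi$ to the linear span of $K$. The interior of $K$ in this span is dense in $K$. Letting $z\to\bar z$ in (5) gives $\|\varphi''[e,e]\|\le2M\|e\|^2$ at interior points, hence on $K$ by continuity. For unit vectors $e_1,e_2$, polarization yields

$$4\|\varphi''[e_1,e_2]\|\le2M\big(\|e_1+e_2\|^2+\|e_1-e_2\|^2\big)=8M .$$

Integrating $\varphi''$ along the segment from $0$ to $z_{\rm dc}$, we get $\|\varphi'(z_{\rm dc})\|\le2Md$, as required. ∎

Let $\Gamma_T^{u\mapsto x}$, $\Gamma_T^{f\mapsto x}$, $\Gamma_T^{u\mapsto y}$, $\Gamma_T^{f\mapsto y}$ be the matrices of Theorem 1 for the triples $(A,B,I)$, $(A,F,I)$, $(A,B,C)$, $(A,F,C)$, respectively. Their diagonal entries carry the same superscripts.

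**Theorem 2** (corrected form of [1, Theorem 2]). *Let Assumptions 1–3 hold. In (6), take $\delta=0$ if $\mathcal S(u_{\max})$ is convex and $\delta=1$ otherwise. For $r\in\Delta$, put $b=\max_{x\in\mathcal S(\|r\|_1)}\|x\|$ and*

$$\xi^0=(b,2b),\qquad \xi^{k+1}=\min\big\{\xi^0,\ \Gamma_T^{u\mapsto x}r+M_f\Gamma_T^{f\mapsto x}q(\xi^k\oplus r)\big\}. \tag{7}$$

*The sequence $\xi^k$ is non-increasing, with a limit $\xi^\infty$. For every $k\in\{0,1,\dots,\infty\}$,*

$$\gamma_T^k(r)=\Gamma_T^{u\mapsto y}r+M_f\Gamma_T^{f\mapsto y}q(\xi^k\oplus r)+M_g\,q(\xi^k) \tag{8}$$

*is a PAG of (2).*

*Proof.* Write (7) as $\xi^{k+1}=\Phi(\xi^k,r)$ and (8) as $\Psi(\xi^k,r)$. The maps $\Phi$ and $\Psi$ are non-decreasing in both arguments, and $\xi^1\preceq\xi^0$. Hence $\xi^k$ is non-increasing in $k$, while $\xi^k$ and $\gamma_T^k$ are non-decreasing in $r$.

Let $u\in\mathcal U_T$, take $\hat x$ from (3), and put $r=\rho_T(u)$ and $\xi=\rho_T(\hat x)$. The signal $\hat x$ is the periodic response of the linear part of (2) to the inputs $u$ and $f(\hat x,u)$. So Theorem 1, Lemma 1, and (1) give

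$$\xi\preceq\Phi(\xi,r)\preceq\xi^0,\qquad\rho_T(\hat y)\preceq\Psi(\xi,r).$$

If $\xi\preceq\xi^k$, then $\xi\preceq\Phi(\xi,r)\preceq\Phi(\xi^k,r)=\xi^{k+1}$. Thus $\xi\preceq\xi^k$ for all $k\le\infty$, and $\rho_T(y)=\rho_T(\hat y)\preceq\gamma_T^k(r)$. ∎

*Remark 1.* Each finite $k$ gives an explicit formula. The induction applies to every nonnegative solution of $\xi\preceq\Phi(\xi,r)$, and $\xi^\infty$ is itself a solution by continuity. It is therefore the largest one, so no other way of solving these inequalities gives a tighter bound.

### B. Relation to the Printed Formula

Let $q_0(r)=(r_{\rm dc}^2+r_{\rm ac}^2,\ 2r_{\rm ac}^2)$, and note that $q_0(\xi\oplus r)=q_0(\xi)+q_0(r)$. The gain claimed in [1, Theorem 2] is

$$\Gamma_T^{u\mapsto y}r+M_f\Gamma_T^{f\mapsto y}q_0(\tilde\xi\oplus r)+M_g\,q_0(\tilde\xi), \tag{9}$$

where

$$\begin{aligned}
\tilde\xi_{\rm ac}&=Q\big(2M_f\gamma_{\rm ac}^{f\mapsto x},\ \ 2M_f\gamma_{\rm ac}^{f\mapsto x}r_{\rm ac}^2+\gamma_{\rm ac}^{u\mapsto x}r_{\rm ac},\ \ 2b\big),\\
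\tilde\xi_{\rm dc}&=Q\big(M_f\gamma_{\rm dc}^{f\mapsto x},\ \ M_f\gamma_{\rm dc}^{f\mapsto x}(\tilde\xi_{\rm ac}^2+\|r\|^2)+\gamma_{\rm dc}^{u\mapsto x}r_{\rm dc},\ \ b\big).
\end{aligned} \tag{10}$$

Here $Q(\alpha,c,\beta)$ is the smaller root of $\alpha t^2+c=t$ if $\alpha\beta^2+c\le\beta$, and equals $\beta$ otherwise. In both cases,

$$0\le Q(\alpha,c,\beta)\le\min\{\beta,\ \alpha\beta^2+c\}. \tag{11}$$

Start the scalar iteration $t\mapsto\min\{\beta,\alpha t^2+c\}$ at $\beta$. If $\alpha\beta^2+c>\beta$, it stays there. If $\alpha\beta^2+c<\beta$, it converges to the only root below $\beta$, which is the smaller one. The same is true when $c$ is replaced by a sequence decreasing to $c$.

Consequently, away from the borderline $\alpha\beta^2+c=\beta$, formula (9) is exactly $\gamma_T^\infty$ computed with $q_0$ in place of $q$. In the convex case, $q$ and $q_0$ differ only by the term $2r_{\rm dc}r_{\rm ac}$.

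*Remark 2.* This term accounts for $\varphi'(z_{\rm dc})z_{\rm ac}$, which is dropped in the last step of [1, Eq. (37)]. It has zero mean, but it need not vanish. The argument in [1] also applies (5) at the mean of the trajectory, which need not lie in $\mathcal S(u_{\max})$ if that set is not convex. The choice $\delta=1$ covers this situation.

### C. Output-Dependent Nonlinearity

The following structure is treated separately in [1]:

$$\dot x=Ax+Bu+Ff(y,u),\qquad y=Cx. \tag{12}$$

**Assumption 4.** The map $f$ in (12) is $M_f$-quadratic on $C\mathcal S(u_{\max})\times\{\|u\|\le u_{\max}\}$.

**Corollary 1.** *Let Assumptions 1, 2, and 4 hold for (12). Take $\delta=0$ if $C\mathcal S(u_{\max})$ is convex and $\delta=1$ otherwise. For $r\in\Delta$, put $b=\max_{x\in\mathcal S(\|r\|_1)}\|Cx\|$ and*

$$\eta^0=(b,2b),\qquad\eta^{k+1}=\min\big\{\eta^0,\ \Gamma_T^{u\mapsto y}r+M_f\Gamma_T^{f\mapsto y}q(\eta^k\oplus r)\big\}.$$

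*Then each map $r\mapsto\eta^k$, and their limit as $k\to\infty$, is a PAG of (12).*

*Proof.* Write the recursion as $\eta^{k+1}=\Phi(\eta^k,r)$. For $r=\rho_T(u)$, Theorem 1, Lemma 1, and (1) give $\rho_T(\hat y)\preceq\Phi(\rho_T(\hat y),r)$. Monotonicity and the induction are as in Theorem 2. ∎

## VI. Example

### A. A Squarer Followed by a Low-Pass Filter

Take

$$\dot x=-x+u^2,\qquad y=x\quad\text{or}\quad y=x^2 . \tag{13}$$

This is (2) with $A=-1$, $B=0$, $F=1$, $f=u^2$, and $(C,g)=(1,0)$ or $(0,x^2)$. Fix $T=8$ and let $\theta=\tanh(T/4)\approx0.964$.

The kernel from $f$ to $x$ is $H_T(\tau)=e^{-\tau}/(1-e^{-T})$. It is decreasing, so its median is $H_T(T/2)$, and

$$TD_{\rm med}H_T=\int_0^{T/2}H_T-\int_{T/2}^TH_T=\theta .$$

Thus $\Gamma_T^{f\mapsto x}=\operatorname{diag}(1,\theta)$, $\Gamma_T^{f\mapsto y}=C\,\Gamma_T^{f\mapsto x}$, and $\Gamma_T^{u\mapsto x}=\Gamma_T^{u\mapsto y}=0$.

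### B. Absorbing Set and Contraction

Let $u_{\max}<\infty$, $\mathcal X_0=\mathbb R$, and $\mathcal S(\ell)=[-b,b]$ for all $\ell$, where $b=u_{\max}^2$. For $u\in\mathcal U$ we have $\|u\|_\infty^2<b$ and

$$0\le x(t)-e^{-t}x(0)\le(1-e^{-t})\|u\|_\infty^2 .$$

So the interval is forward invariant and is reached in finite time, which gives Assumption 1. Differences of solutions decay as $e^{-t}$, which gives Assumption 2. Assumption 3 holds with $M_f=M_g=1$ for both outputs, and Assumption 4 holds with $M_f=1$ for $y=x$. The absorbing set is convex.

### C. Failure of the Printed Gain and Sharpness of the Correction

**Proposition 1.** *For system (13) with the above data:*

1. *If $u_{\max}=10^{-2}$ and $y=x$, the AC bounds of [1, Theorem 2] and [1, Corollary 1] are violated.*
2. *If $u_{\max}=10^{-2}$ and $y=x^2$, the DC bound of [1, Theorem 2] is violated.*
3. *For $y=x$ and suitable inputs with $u_{\max}\to0$, the ratio of the true AC amplitude to the bound (9) tends to infinity, while its ratio to the bound (8) tends to one. Theorem 2 becomes false if $2r_{\rm dc}r_{\rm ac}$ in (6) is replaced by $\lambda r_{\rm dc}r_{\rm ac}$ with $0\le\lambda<2$.*

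*Proof.* Let $s$ be the $T$-periodic square wave equal to $1$ on $[0,T/2)$ and $-1$ on $[T/2,T)$. The periodic solution of $\dot\psi=-\psi+s$ is $\psi(t)=1-(1+\theta)e^{-t}$ on $[0,T/2]$, continued by $\psi(t+T/2)=-\psi(t)$. It has zero mean and $\|\psi\|_\infty=\theta$. Multiplying its equation by $\psi$ and by $s$ and averaging, we find

$$\langle\psi^2\rangle_T=\langle s\psi\rangle_T=1-\langle s\dot\psi\rangle_T=1-4\theta/T>\tfrac12 .$$

Apply $u=d+as$ with $d,a>0$, so that $r=\rho_T(u)=(d,a)$. Then $u^2=d^2+a^2+2da\,s$, and therefore

$$\hat x=d^2+a^2+2da\,\psi . \tag{14}$$

For the first two claims, take $d=8\cdot10^{-3}$ and $a=10^{-3}$. Then $u\in\mathcal U_T$, $b=10^{-4}$, and $\hat x=(65+16\psi)\cdot10^{-6}$. By (10) and (11),

$$\tilde\xi_{\rm ac}\le2\theta(4b^2+a^2)<2.1\cdot10^{-6},\qquad \tilde\xi_{\rm dc}\le b^2+\tilde\xi_{\rm ac}^2+d^2+a^2<65.02\cdot10^{-6}.$$

*Claim 1.* The AC entry of (9) is

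$$2\theta(a^2+\tilde\xi_{\rm ac}^2)+2\tilde\xi_{\rm ac}^2<2.1\cdot10^{-6}.$$

For $y=x$, the AC bound of [1, Corollary 1] is $\tilde\xi_{\rm ac}$ itself. The true amplitude is $16\theta\cdot10^{-6}>15\cdot10^{-6}$, more than seven times either bound.

*Claim 2.* The DC entry of (9) is $\tilde\xi_{\rm dc}^2+\tilde\xi_{\rm ac}^2<4233\cdot10^{-12}$. The true mean is

$$\langle\hat x^2\rangle_T=\big(65^2+256\langle\psi^2\rangle_T\big)\cdot10^{-12}>4353\cdot10^{-12}.$$

*Claim 3.* Take $d=\varepsilon^2$, $a=\varepsilon^3$, and $u_{\max}=2\varepsilon^2$, and let $\varepsilon\to0$. By (14), the true AC amplitude is $2\theta\varepsilon^5$. The vectors $\tilde\xi$ and $\xi^k$ are bounded by $(b,2b)=O(\varepsilon^4)$, whatever the coefficient $\lambda\ge0$ of the cross term.

The AC entry of (9) is therefore $O(\varepsilon^6)$. The AC entry of (8), with $\delta=0$ and coefficient $\lambda$, is $\lambda\theta\varepsilon^5+o(\varepsilon^5)$ uniformly in $k$. This is too small for $\lambda<2$ and asymptotically exact for $\lambda=2$. ∎

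For comparison, with the data of Claim 1, the AC entry of (8) is below $18\cdot10^{-6}$ already at $k=0$. The true value is about $15.4\cdot10^{-6}$.

## VII. Conclusions

The exact linear PAG of [1] follows from the Cauchy–Schwarz inequality and one smooth minimization. The nonlinear formula of [1] is false because it omits the influence of the DC component on the AC component. With that influence restored, a monotone induction gives a valid PAG under the same assumptions, and in the convex case the added term has the best possible coefficient.

The nonlinear estimates for the phase-locked loop in [1] rely on the corollary refuted above. We have not recomputed them; Corollary 1 gives a valid bound for doing so.
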